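\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The Velocity of Kac Flows via Alternating Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The telegrapher's generative model of Duong, Chemseddine, Friz and Steidl is trained on an explicit velocity field of the multi-dimensional Kac process. We give a short, self-contained proof of their main theorem, which expresses this field through Bessel functions and identifies it as a conditional expectation. Measuring the position of the particle along its \emph{current} direction leaves a single scalar law to be found. We read this law off from the independence of the odd- and even-numbered runs. Bayes' rule then gives the velocity, including its values on the wave fronts, and the chain rule gives the continuity equation in every dimension. The proof uses no solution formula for a PDE, no theory of Wasserstein curves and no order statistics.
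\end{abstract}

%-------------------------------------------------------------------------
\section{Introduction}
%-------------------------------------------------------------------------
Flow matching \cite{Lipman,Liu} fits a neural network to the velocity field of a noising process started in a single data point. A process can therefore be used for this purpose once that field can be evaluated. Duong, Chemseddine, Friz and Steidl \cite{DCFS} proposed the \emph{Kac process} \cite{Goldstein,Kac}, in which every coordinate moves at constant speed and turns around at Poisson times. Their main result \cite[Theorem 6.2]{DCFS} makes two assertions:
\begin{enumerate}
  \item The law of the process solves the continuity equation with an explicit componentwise field, built from the Bessel quotient $I_0/I_0'$.
  \item Each component of this field is the mean velocity of the corresponding coordinate, given its position.
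\end{enumerate}
The field has since been used for distillation \cite{Han}, and the construction has been carried over to other one-dimensional noises \cite{CKDS} and to Ornstein--Uhlenbeck--Kac processes \cite{DAS}.

The proof in \cite{DCFS} starts from the distributional solution of the telegrapher's equation and reaches the second assertion last. In this note we prove the second assertion directly from the definition of the process, and deduce the first one from it. The theorem and the laws that appear along the way are known. What we contribute is a shorter derivation.

\paragraph{Contributions}
\begin{enumerate}
  \item We factor the position into the current direction and an independent scalar, whose law follows from one identity between events (Lemma \ref{lem:factor}).
  \item We obtain the one-dimensional velocity, between and on the wave fronts, without differentiating any density (Theorem \ref{thm:1d}).
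  \item We deduce \cite[Theorem 6.2]{DCFS} in full (Theorem \ref{thm:main}). No existence theorem for velocity fields and no decomposition lemma for product flows is needed.
\end{enumerate}

\paragraph{Outline of the paper.}
Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:motivation} compares the available approaches and names the ideas we borrow. The proof occupies Section \ref{sec:1d} for one coordinate and Section \ref{sec:multi} for arbitrary dimension.

%-------------------------------------------------------------------------
\section{Preliminaries: Kac Process and Continuity Equation}\label{sec:prelim}
%-------------------------------------------------------------------------
Fix a rate $a>0$ and a speed $c>0$. Let $s_1,s_2,\ldots$ be independent exponential random variables with rate $a$, and put $T_0:=0$ and $T_n:=s_1+\dots+s_n$. The Poisson process with rate $a$ is given by $N(t):=n$ for $t\in[T_{n},T_{n+1})$. We call $[T_{n-1},T_n)$ the $n$-th \emph{run}, so that $s_n$ is its length. The only distributions we take for granted are the Poisson and Gamma laws: for integers $j\ge0$ and $p>0$,
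\begin{equation}\label{eq:poisson}
  \PP(T_j\le p<T_{j+1})=\pi_j(p):=e^{-ap}\frac{(ap)^j}{j!},
  \qquad
  \PP(T_{j+1}\in\mathrm{d}p)=a\,\pi_j(p)\dd p .
\end{equation}

Let $B$ be uniform on $\{-1,1\}$ and independent of $(s_n)_n$. The \emph{Kac process} and its velocity are
\begin{equation}\label{eq:kac}
  K(t):=cB\int_0^t(-1)^{N(s)}\dd s,
  \qquad
  \dot K(t):=cB(-1)^{N(t)} .
\end{equation}
Almost surely $T_n\to\infty$, so the path of $K$ is continuous and piecewise linear, with derivative $\dot K$ away from the times $T_n$. A fixed $t>0$ is almost surely not one of these times.

A curve $(\mu_t)_{t\ge0}$ of probability measures on $\R^d$ solves the \emph{continuity equation} $\partial_t\mu_t+\nabla\cdot(\mu_tv_t)=0$ with a Borel vector field $v$ if
\begin{equation}\label{eq:ce}
  \int_0^\infty\!\!\int_{\R^d}\big(\partial_t\psi(t,x)+v_t(x)\cdot\nabla_x\psi(t,x)\big)\dd\mu_t(x)\dd t=0
  \quad\text{for all }\psi\in C_c^\infty\big((0,\infty)\times\R^d\big).
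\end{equation}

\emph{Notational conventions.}
As in \cite{DCFS}, we set $\beta:=a/c$ and $r_t(x):=\sqrt{c^2t^2-x^2}$, and print vector-valued processes in bold. The modified Bessel functions enter only through their defining series
\begin{equation}\label{eq:bessel}
  I_0(z)=\sum_{k\ge0}\frac{(z/2)^{2k}}{k!\,k!},
  \qquad
  I_1(z)=I_0'(z)=\sum_{k\ge0}\frac{(z/2)^{2k+1}}{k!\,(k+1)!}.
\end{equation}

%-------------------------------------------------------------------------
\section{Motivation}\label{sec:motivation}
%-------------------------------------------------------------------------
Four lines of earlier work bear on the theorem. We describe them for comparison and credit; none of their results is assumed later.

\paragraph{1. The telegrapher's equation.}
The proof in \cite{DCFS} imports the law of $K(t)$ and its two directional parts from \cite{Janssen}, and a first-order PDE system for these parts from \cite{Kac}. The existence of some velocity field comes from the theory of absolutely continuous Wasserstein curves \cite[Theorem 8.3.1]{AGS}. This field is antisymmetrized and identified in the interior through a flux, while a sequence of test functions determines it on the wave fronts. The step to $\R^d$ uses a decomposition lemma, which rests on the density of tensor products among test functions. The conditional expectation is then supplied by \cite[Theorem 3.3]{Liu}.

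\paragraph{2. Order statistics.}
The joint law of position and velocity is also known by probabilistic means, and the field could be extracted from it. The method of De Gregorio, Orsingher and Sakhno \cite{DOS}, see also \cite[Section 2]{CO}, conditions on $N(t)$. It uses the conditional uniformity of the jump times, the exchangeability of their spacings and the density of a uniform order statistic. This yields four conditional densities, according to the initial direction and the parity of $N(t)$. In \cite[Theorem 1]{DI} they are averaged against the Poisson weights. Our argument needs none of these three facts, and the single product formula \eqref{eq:product} takes the place of the four densities.

\paragraph{3. Sojourn times.}
Treating the odd and the even runs as two independent renewal sequences is a classical idea, which goes back at least to Tak\'acs \cite{Takacs}. For motions with finite velocity see Di Crescenzo \cite{DiCrescenzo}, Zacks \cite{Zacks}, and Cinque and Cintoli \cite{CC}. This is the closest precedent for Lemma \ref{lem:factor}. We apply the idea to the time spent \emph{against the current direction}. That time consists of completed runs only, so neither the initial nor the final direction gives rise to separate cases.

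\paragraph{4. Conditional expectations.}
The chain rule argument showing that the conditional mean velocity transports the marginals of a process is standard in flow matching, see \cite[Theorem 3.3]{Liu}. A version for piecewise deterministic processes is \cite[Proposition 4.4]{DAS}. We write out this argument directly in $\R^d$, which is what makes the decomposition lemma unnecessary.

%-------------------------------------------------------------------------
\section{Position and Velocity of the Kac Process in 1D}\label{sec:1d}
%-------------------------------------------------------------------------
Throughout this section, $t>0$ is fixed. We first separate the current direction from the displacement along it.

\begin{lemma}\label{lem:factor}
There are independent random variables $\varepsilon$ and $Y$ with
\[
  \dot K(t)=c\,\varepsilon,\qquad K(t)=\varepsilon\,Y,
\]
such that $\varepsilon$ is uniform on $\{-1,1\}$ and $Y$ has the law $e^{-at}\delta_{ct}+f(x)\dd x$. Here $f$ vanishes outside $(-ct,ct)$, and
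\begin{equation}\label{eq:f}
  f(x)=\frac{\beta}{2}\,e^{-at}\Big(I_0(\beta r_t(x))+\frac{ct+x}{r_t(x)}\,I_1(\beta r_t(x))\Big),
  \qquad |x|<ct .
\end{equation}
\end{lemma}

\begin{proof}
Put $\varepsilon:=B(-1)^{N(t)}$. Given $(s_n)_n$, this is $B$ times a fixed sign. Hence $\varepsilon$ is uniform and independent of $(s_n)_n$. Next, add up every second run length:
\[
  Q_0:=0,\qquad Q_n:=s_n+s_{n-2}+s_{n-4}+\cdots\quad(n\ge1),
\]
where the sum ends with $s_1$ or $s_2$. If $N(t)=n$, the particle is in run $n+1$. It has moved in direction $-\varepsilon$ during the runs $n,n-2,\ldots$, that is, for the time $Q_n$, and in direction $\varepsilon$ for the remaining time $t-Q_n$. Thus $K(t)=\varepsilon Y$ with
\[
  Y:=c\,\big(t-2Q_{N(t)}\big).
\]
Being a function of $(s_n)_n$, the variable $Y$ is independent of $\varepsilon$.

The event $N(t)=0$ contributes the atom $e^{-at}\delta_{ct}$ to the law of $Y$. For $n\ge1$ we have $T_n=Q_n+Q_{n-1}$ and $T_{n+1}=Q_n+Q_{n+1}$, so that
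\begin{equation}\label{eq:key}
  \{N(t)=n\}=\{Q_{n-1}\le t-Q_n<Q_{n+1}\}.
\end{equation}
The variable $Q_n$ and the pair $(Q_{n-1},Q_{n+1})$ involve runs of opposite parity and are therefore independent. Counting summands, they are distributed as $T_{k+1}$ and $(T_j,T_{j+1})$, where $k=\lfloor (n-1)/2\rfloor$ and $j=\lfloor n/2\rfloor$. Writing $p:=t-q$, we get from \eqref{eq:poisson} and \eqref{eq:key} that
\begin{equation}\label{eq:product}
  \PP\big(N(t)=n,\ Q_n\in\mathrm{d}q\big)=a\,\pi_k(q)\,\pi_j(p)\,1_{(0,t)}(q)\dd q .
\end{equation}
Now sum over $n\ge1$, that is, over $k\ge0$ and $j\in\{k,k+1\}$. By \eqref{eq:bessel}, the resulting density on $(0,t)$ is
\[
  ae^{-at}\sum_{k\ge0}\frac{(aq)^k}{k!}\Big(\frac{(ap)^k}{k!}+\frac{(ap)^{k+1}}{(k+1)!}\Big)
  =ae^{-at}\Big(I_0(2a\sqrt{pq})+\sqrt{p/q}\;I_1(2a\sqrt{pq})\Big).
\]
Finally, substitute $x=c(t-2q)$. Then $2cp=ct+x$ and $2cq=ct-x$, whence $2a\sqrt{pq}=\beta r_t(x)$ and $\sqrt{p/q}=(ct+x)/r_t(x)$. Together with the Jacobian $1/(2c)$, this gives \eqref{eq:f}.
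\end{proof}

A particle at $x$ is heading right if $Y=x$ and $\varepsilon=1$, and left if $Y=-x$ and $\varepsilon=-1$. Its mean velocity is obtained by weighing these two possibilities.

\begin{theorem}\label{thm:1d}
Almost surely, $\E[\dot K(t)\mid K(t)]=v(t,K(t))$, where
\begin{equation}\label{eq:v}
  v(t,x):=
  \begin{cases}
    \displaystyle x\,\Big(t+\frac{r_t(x)}{c}\,\frac{I_0(\beta r_t(x))}{I_0'(\beta r_t(x))}\Big)^{-1} & \text{if } |x|<ct,\\[2ex]
    \pm c & \text{if } x=\pm ct,\\[0.5ex]
    \text{arbitrary} & \text{if } |x|>ct .
  \end{cases}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:factor}, the measures $\nu_\pm(A):=\PP(K(t)\in A,\ \varepsilon=\pm1)$ are
\[
  \nu_\pm=\tfrac12e^{-at}\delta_{\pm ct}+\tfrac12f(\pm x)\dd x .
\]
The law of $K(t)$ is $\nu_++\nu_-$, and $\E[\dot K(t)1_A(K(t))]=c(\nu_+-\nu_-)(A)$ for Borel sets $A$. So the conditional expectation is given by the density of $c(\nu_+-\nu_-)$ with respect to $\nu_++\nu_-$. At the atoms $\pm ct$ this density equals $\pm c$. For $|x|<ct$, with $r:=r_t(x)=r_t(-x)$, it equals
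\[
  c\,\frac{f(x)-f(-x)}{f(x)+f(-x)}
  =\frac{c\,x\,I_1(\beta r)}{ct\,I_1(\beta r)+r\,I_0(\beta r)}
  =v(t,x).
\]
The set $\{|x|>ct\}$ carries no mass.
\end{proof}

%-------------------------------------------------------------------------
\section{The Kac Velocity Field in Arbitrary Dimension}\label{sec:multi}
%-------------------------------------------------------------------------
Let $\mathbf K=(K^1,\dots,K^d)$ consist of $d\ge1$ independent copies of the process \eqref{eq:kac}. We can now prove the main theorem of \cite{DCFS}.

\begin{theorem}[{\cite[Theorem 6.2]{DCFS}}]\label{thm:main}
Let $x_0\in\R^d$, and let $\mu_t(\cdot|x_0)$ be the law of $\mathbf X_t:=x_0+\mathbf K(t)$. With $v$ from \eqref{eq:v}, define
\[
  v_t^i(x^i|x_0^i):=v(t,x^i-x_0^i),
  \qquad
  v_t(x|x_0):=\big(v_t^1(x^1|x_0^1),\dots,v_t^d(x^d|x_0^d)\big).
\]
Then $\mu_t(\cdot|x_0)$ solves the continuity equation \eqref{eq:ce} with the field $v_t(\cdot|x_0)$. Moreover, for every $t>0$ and $i=1,\dots,d$,
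\begin{equation}\label{eq:condexp}
  v_t^i(x^i|x_0^i)=\E\big[\dot X_t^i\mid X_t^i=x^i,\ X_0^i=x_0^i\big],
\end{equation}
in the usual sense that the left-hand side is a version of the conditional expectation.
\end{theorem}

\begin{proof}
The starting point is deterministic, so \eqref{eq:condexp} is Theorem \ref{thm:1d} shifted by $x_0^i$. The pair $(X^i_t,\dot X^i_t)$ is independent of $(X^l_t)_{l\ne i}$, and hence conditioning on these other coordinates as well changes nothing:
\begin{equation}\label{eq:vector}
  \E[\dot{\mathbf X}_t\mid\mathbf X_t]=v_t(\mathbf X_t|x_0)\quad\text{almost surely, for every }t>0 .
\end{equation}
Let $\psi\in C_c^\infty((0,\infty)\times\R^d)$. Almost surely, $t\mapsto\psi(t,\mathbf X_t)$ is continuous, piecewise $C^1$ and compactly supported in $(0,\infty)$. Its derivative therefore integrates to zero:
\[
  0=\int_0^\infty\big(\partial_t\psi(t,\mathbf X_t)+\dot{\mathbf X}_t\cdot\nabla_x\psi(t,\mathbf X_t)\big)\dd t .
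\]
The integrand is bounded by a constant, since $\|\dot{\mathbf X}_t\|=c\sqrt d$, and it vanishes outside a fixed bounded time interval. We take expectations, apply Fubini's theorem and condition on $\mathbf X_t$. By \eqref{eq:vector},
\[
  0=\int_0^\infty\E\big[\partial_t\psi(t,\mathbf X_t)+v_t(\mathbf X_t|x_0)\cdot\nabla_x\psi(t,\mathbf X_t)\big]\dd t ,
\]
which is \eqref{eq:ce}.
\end{proof}

The proof is now complete. We add two observations that it does not depend on.

\begin{remark}
The integrability required of velocity fields in \cite{DCFS} is automatic. By \eqref{eq:vector}, the norm of $v_t(\cdot|x_0)$ is at most $c\sqrt d$ almost everywhere with respect to $\mu_t(\cdot|x_0)$. Likewise, $\|\mathbf X_t-\mathbf X_s\|\le c\sqrt d\,|t-s|$ shows that the curve is Lipschitz in the Wasserstein distance $W_2$. Since only the independence of the coordinates was used, each of them may have its own parameters $(a_i,c_i)$. \hfill$\diamond$
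\end{remark}

\begin{remark}\label{rem:renewal}
The exponential law entered only through the evaluation \eqref{eq:poisson}. Suppose instead that the run lengths are i.i.d.\ with an arbitrary density $g$ on $(0,\infty)$. Then \eqref{eq:key} shows that $Y$ has an atom of mass $\PP(s_1>t)$ at $ct$ and, on $(-ct,ct)$, the density
\[
  f(x)=\frac1{2c}\sum_{k\ge0}g^{*(k+1)}\Big(\frac{ct-x}{2c}\Big)\,
  \PP\Big(N\Big(\frac{ct+x}{2c}\Big)\in\{k,k+1\}\Big),
\]
where $g^{*m}$ is the $m$-fold convolution; compare \cite{DiCrescenzo,Zacks} for laws of this kind. Theorems \ref{thm:1d} and \ref{thm:main} keep their proofs if, for $|x|<ct$, we set $v(t,x):=c\,\frac{f(x)-f(-x)}{f(x)+f(-x)}$ where the denominator is positive and finite, and $v(t,x):=0$ elsewhere. \hfill$\diamond$
\end{remark}

%-------------------------------------------------------------------------
\section{Conclusions}
%-------------------------------------------------------------------------
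The velocity field of the Kac flow follows from the identity \eqref{eq:key}, Bayes' rule and the chain rule. The derivation also explains the formula: $I_0$ collects the paths with an odd number of turns, $I_0'$ those with a positive even number, and the wave fronts the paths that have not turned at all. Since no evolution equation has to be solved, the same argument gives bounded conditional velocity fields for non-exponential run lengths (Remark \ref{rem:renewal}). We have not examined whether such noises are useful for sample generation.

\end{document}
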